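# One Slow SDE Tracks Adam to First Order: Sharp Rates and Exponential Horizons Near the Minimizer Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a manifold of minimizers, the implicit bias of Adam is described by a slow stochastic differential equation (SDE). Li, Wen and Lyu proved a weak error of $\widetilde O(\eta^{1/4})$ over $O(\eta^{-2})$ steps when $1-\beta_2=\Theta(\eta^2)$, where $\eta$ is the learning rate. Later work obtained limits for $1-\beta_2=\Theta(\eta^\alpha)$ with $1\le\alpha<2$, without a rate. We give one explicit slow SDE whose weak error is $O(\eta)$, uniformly over the entire range $0\le 1-\beta_2\le O(\eta)$. This order is optimal. We also determine the exact worst-case errors of the limiting equations: $\eta$ for $\alpha=1$ and $\alpha=2$, and $\eta^{\min\{\alpha-1,2-\alpha\}}$ in between. If the noise is nondegenerate along a connected manifold and $1-\beta_2=\Omega(\eta^2)$, the bounds persist for $e^{\Omega(1/\eta)}$ steps. The results apply to a general class of adaptive gradient methods.

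## 1 Introduction

An overparameterized model has many minimizers, and a stochastic optimizer keeps moving among them after the training loss has converged. For SGD this motion takes about $\eta^{-2}$ steps. It is described by an SDE on the minimizer manifold, called the *slow SDE* [4, 5].

Li, Wen and Lyu [1] extended this description to adaptive gradient methods (AGMs), including Adam. Call the scaling $1-\beta_2=\Theta(\eta^\alpha)$ the *$\alpha$-scheme*. Their main theorem treats the 2-scheme and bounds the weak error by $\widetilde O(\eta^{1/4})$. Zhang, Wen, Li and Lyu [2] then found the limits for $1\le\alpha<2$, including an additional drift at $\alpha=1$. Their theorems are qualitative, and they note the difficulty of obtaining rates in this range.

There are thus three equations for three regimes, and only one comes with an error bound. A training run has a single pair $(\eta,\beta_2)$ and belongs to no particular scheme. *Which equation describes it, how accurately, and for how long?*

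**Our Contributions.**

1. In Section 4 we give one SDE, denoted $(\mathrm S)$, with weak error $O(\eta)$ uniformly in $1-\beta_2=O(\eta)$ (Theorem 4.1). The test functions are $C^3$, as in [1]. The theorem also covers the unprojected iterates and a small decoupled weight decay.
2. For noise that is nondegenerate along the manifold, we extend the horizon from $O(\eta^{-2})$ to $e^{\Omega(1/\eta)}$ steps (Theorem 4.2).
3. We derive rates for the three limiting equations (Corollary 4.3) and prove matching lower bounds (Theorem 6.1). Table 1 summarizes them.

| Equation | Intended regime | Earlier guarantee there | Exact worst-case error for $1-\beta_2=\eta^\alpha$ |
|---|---|---|---|
| $(\mathrm S)$ | all $\alpha\ge1$ | none | $\eta$ |
| $(\mathrm S_0)$ | $\alpha=2$ | $\widetilde O(\eta^{1/4})$ [1] | $\eta^{\min\{1,\alpha-1\}}$ for $\alpha\ge1$ |
| $(\bar{\mathrm S})$ | $\alpha=1$ | $o(1)$ [2] | $\eta^{2-\alpha}$ for $1\le\alpha<2$ |
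| $(\bar{\mathrm S}_0)$ | $1<\alpha<2$ | $o(1)$ [2] | $\eta^{\min\{\alpha-1,2-\alpha\}}$ for $1<\alpha<2$ |

*Table 1: Weak errors for functions of the projected parameter.*

Our proofs use more regularity than [1]. The loss is $C^7$ rather than $C^5$, and the preconditioner and the noise moments are $C^6$.

## 2 Related Work

**Implicit Bias of SGD.** Label noise drives SGD toward minimizers with small Hessian trace [7, 8]. Li, Wang and Arora [4] derived the limiting diffusion from Katzenberger's theorem [3]. Gu et al. [5] obtained a quantitative version by computing moments over blocks of steps, and [1] follows their method. Wang et al. [6] showed that momentum leaves the limit unchanged.

**Implicit Bias of Adam.** The closest works are [1] and [2]. We take the AGM framework, the coupled SDE for parameter and preconditioner, and the label noise regularizer from [1]. We take the projection along the coupled flow from [2], where the additional drift of the 1-scheme was discovered. Our contribution is an equation valid across these regimes, together with sharp rates and the long horizon.

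**Weak Approximation by SDEs.** Conventional SDEs follow SGD and Adam through the convergence phase [9, 10]. Like these works, we telescope along the backward Kolmogorov equation, an argument associated with Talay and Tubaro [11]. Weak order one is familiar in averaging theory [12]. Our change of variables for the momentum is the usual one for the heavy-ball method [13].

**Long Horizons.** Decay of semigroup derivatives is a known route to time-uniform weak errors [14, 15]. It has been used for SGD under strong convexity [16, 17]. To prove this decay, we adapt the combination of a gradient estimate and irreducibility due to Hairer and Mattingly [18].

## 3 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|f\|_n$ for the $C^n$ supremum norm. For a matrix $M$, put $\partial^2F[M]=\sum_{ij}M_{ij}\partial_i\partial_jF$ and $\nabla^3L[M]=\partial^2(\nabla L)[M]$.

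**Adaptive Gradient Methods.** Let $g(\theta;\xi)\in\mathbb R^d$ be a stochastic gradient with mean $\nabla L(\theta)$ and covariance $\Sigma(\theta)$. Fix a linear map $V:\mathbb R^{d\times d}\to\mathbb R^D$ and put
$$q=V(gg^\top),\qquad Q(\theta)=\mathbb E\,q,\qquad \nu_i(\theta)=\mathbb E[q_i\,g].$$
With i.i.d. samples $\xi_k$, and with $g_k,q_k$ evaluated at $(\theta_k;\xi_k)$, the method is
$$
\begin{aligned}
m_{k+1}&=\beta_1m_k+(1-\beta_1)g_k,\\
v_{k+1}&=\beta_2v_k+(1-\beta_2)q_k,\\
\theta_{k+1}&=\theta_k-\eta S(v_{k+1})m_{k+1}-\lambda\eta^2\theta_k .
\end{aligned}
$$
The constant $\lambda\ge0$ allows decoupled weight decay of strength $\lambda\eta$. The class in [1] has $\lambda=0$. Adam corresponds to $V=\operatorname{diag}$ and $S(v)=\operatorname{Diag}(1/(\sqrt v+\epsilon))$. Throughout,
$$b=1-\beta_2,\qquad \kappa=b/\eta,\qquad c=b/\eta^2 .$$

**Assumption 3.1 (Manifold).** $\Gamma$ is a compact $C^\infty$ submanifold without boundary. It is the set of minimizers of $L$ in a neighborhood of $\Gamma$, and $H(\zeta):=\nabla^2L(\zeta)$ has kernel $T_\zeta\Gamma$ for each $\zeta\in\Gamma$. We normalize $L=0$ on $\Gamma$.

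**Assumption 3.2 (Noise).** Almost surely $|g|\le R$. Near $\Gamma$, the moments of $g$ of order at most four are $C^6$ in $\theta$, and $\Sigma=\sigma\sigma^\top$ for a $C^6$, possibly rectangular, matrix $\sigma$.

**Assumption 3.3 (Preconditioner).** There is a compact convex set $\mathcal V\supset Q(\Gamma)$ such that $S$ is $C^6$, symmetric and positive definite on a neighborhood of $\mathcal V$.

**Assumption 3.4 (Hyperparameters).** For fixed $\bar\beta<1$ and $\bar\kappa>0$, we have $0\le\beta_1\le\bar\beta$ and $0\le\kappa\le\bar\kappa$. The initial state is deterministic, with $v_0\in\mathcal V$ and $|m_0|\le R$.

The smoothness in Assumption 3.2 holds for any finite training set with $C^7$ sample losses. Assumption 3.3 covers Adam if $v_0$ and $\operatorname{diag}\Sigma|_\Gamma$ have positive entries. No positivity is needed if $\epsilon>0$ is placed inside the square root.

The constants $C,\gamma>0$ may change from line to line. They never depend on $\eta,\beta_1,\beta_2$, the step $k$, the test function or the initial state.

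## 4 Theoretical Analysis of Adam

### 4.1 A Slow SDE for All Schemes with $\alpha\ge1$

**Definition 4.1 (Projection).** Let $\varphi_t$ be the flow of
$$F(\theta,v)=\bigl(-S(v)\nabla L(\theta),\ \kappa(Q(\theta)-v)\bigr).$$
Let $\Psi_\kappa(\theta,v)\in\Gamma$ be the limit of its first component. Put $\Pi(\theta,v)=(\Psi_\kappa(\theta,v),v)$ and $\bar X_k=\Pi(\theta_k,v_k)$. Outside the working zone $\mathcal N_4$ of Appendix A, let $\Pi$ be an arbitrary constant in $\Gamma\times\mathcal V$.

The map $\Phi:=\Psi_0$ is the preconditioned projection of [1]. For $\kappa>0$, $\Psi_\kappa$ is the coupled projection of [2].

For $\zeta\in\Gamma$ and $S=S(v)$, let $P$ be the projection onto $T_\zeta\Gamma$ along the range of $SH$. The matrix $PS$ is symmetric with range $T_\zeta\Gamma$. Let $\widehat\Sigma$ be the unique solution of
$$SH\widehat\Sigma+\widehat\Sigma HS=S\Sigma S-PS\Sigma SP^\top,\qquad P\widehat\Sigma P^\top=0 .$$
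With $S_i=\partial S/\partial v_i$, define $\Xi_0=0$ and
$$\Xi_\kappa(\zeta,v)=-\kappa P\sum_{i=1}^D S_i\,(HS+\kappa I)^{-1}\bigl(H\widehat\Sigma\,\nabla Q_i+\kappa\nu_i\bigr).$$
Lemma A.2 shows that $\Xi_\kappa=O(\kappa)$.

**Definition 4.2 (Slow SDE).** Let $X(t)=(\zeta(t),v(t))$ start at $\bar X_0$ and solve
$$
\begin{aligned}
d\zeta&=\underbrace{PS\sigma}_{A}\,dW+\underbrace{\Bigl(\tfrac12\partial_\theta^2\Phi[S\Sigma S]+\Xi_\kappa-\lambda P\zeta\Bigr)}_{B}\,dt,\\
dv&=c\,(Q(\zeta)-v)\,dt .
\end{aligned}\tag{S}
$$

**Theorem 4.1.** *Let Assumptions 3.1–3.4 hold and let $T>0$. There are $\epsilon_0,\eta_0,C,\gamma>0$ with the following property. If $\eta\le\eta_0$ and $\delta_0:=\operatorname{dist}(\theta_0,\Gamma)\le\epsilon_0$, then for all $k\le T\eta^{-2}$ and $f\in C_b^3(\mathbb R^{d+D})$,*
$$\bigl|\mathbb Ef(\bar X_k)-\mathbb Ef(X(k\eta^2))\bigr|\le C\eta\|f\|_3+C\kappa\delta_0e^{-\gamma bk}\|\nabla_vf\|_1,\tag{1}$$
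$$\bigl|\mathbb Ef(\theta_k,v_k)-\mathbb Ef(\bar X_k)\bigr|\le C\bigl(\eta+\delta_0e^{-\gamma\eta k}\bigr)\|f\|_3 .\tag{2}$$

The last term in (1) is the memory that $v$ keeps of the approach to $\Gamma$. It vanishes if $f$ depends only on the parameter. Since $\kappa e^{-\gamma bk}=\eta\,c\,e^{-\gamma ck\eta^2}$, it is $O(\eta)$ in the 2-scheme, and in every scheme once $k\ge\eta^{-2}$.

The proof is uniform over initial states. By the Markov property and Lemma B.2, the bounds therefore also hold conditionally on the state after a burn-in phase, as in [1], outside an event of exponentially small probability.

**Theorem 4.2.** *Suppose in addition that $\Gamma$ is connected, that $x^\top\Sigma(\zeta)x>0$ for all $\zeta\in\Gamma$ and nonzero $x\in T_\zeta\Gamma$, and that $c\ge c_0$ for a fixed $c_0>0$. Then (1) and (2) hold for all $k\le e^{\gamma/\eta}$, with constants that do not involve $T$. Moreover, $(\mathrm S)$ has a unique invariant law $\mu$ on $\Gamma\times\mathcal V$, and for these $k$,*
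$$\bigl|\mathbb Ef(\theta_k,v_k)-\mu(f)\bigr|\le C\bigl(\eta+e^{-\gamma\eta^2k}\bigr)\|f\|_3 .$$

### 4.2 Interpretation of the Slow SDE

There are two ways to simplify $(\mathrm S)$. Deleting $\Xi_\kappa$ gives an equation $(\mathrm S_0)$. Substituting $v=Q(\zeta)$ gives an equation $(\bar{\mathrm S})$ for $\zeta$ alone. Doing both gives $(\bar{\mathrm S}_0)$.

**Corollary 4.3.** *In the setting of either theorem, (1) holds for the simplified equations after adding the following terms to its right side:*

- *$C\kappa\|f\|_3$ for $(\mathrm S_0)$;*
- *$C(1+c)^{-1}\|f\|_3$ for $(\bar{\mathrm S})$, with $f=f(\zeta)$;*
- *the sum of these two terms for $(\bar{\mathrm S}_0)$, with $f=f(\zeta)$.*

*For $(\mathrm S_0)$ and $(\bar{\mathrm S}_0)$, one may replace $\Psi_\kappa$ by $\Phi$ throughout.*

**The 2-Scheme.** Here $\kappa=O(\eta)$, so the corollary replaces the error $\widetilde O(\eta^{1/4})$ of [1, Theorem 4.1] by $O(\eta)$.

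One point of normalization needs care. The drift printed in [1] differs from that of $(\mathrm S_0)$, in particular by extra factors of $S$. When $S\equiv sI$ and $\beta_1=\lambda=0$, the method is SGD with step $s\eta$, so drift and covariance must both scale as $s^2$. Equation $(\mathrm S_0)$ has this scaling, and we regard it as the corrected form of the equation in [1].

**The Other Schemes.** For $\lambda=0$, Lemma A.2 identifies $(\bar{\mathrm S})$ with the 1-scheme equation of [2, Definition 4.6]. For $1<\alpha<2$ the limit is $(\bar{\mathrm S}_0)$. Its two errors, $\kappa$ and $1/c$, have product $\eta$. Its best worst-case accuracy is therefore $\sqrt\eta$, attained at $\alpha=3/2$. Equation $(\mathrm S)$ removes both errors.

### 4.3 Technical Difficulties and Proof Insights

**Normal Fluctuations.** The iterates lie at distance about $\sqrt\eta$ from $\Gamma$. Evaluating coefficients at the projected point thus causes an error of order $\sqrt\eta$. Lemma B.3 shows that its expectation is $O(\eta)$, even against a weight with only one bounded derivative. This removes the need for blocks of steps and permits $C^3$ test functions.

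**Stiffness.** The coefficient $c$ can be of order $1/\eta$. Lemma C.1 shows that the backward solution loses its dependence on $v$ quickly enough to compensate.

**Uniformity in $\beta_2$.** The flow attracts $v$ at rate $\kappa$, which may tend to zero. We therefore project only $\theta$. Lemma A.1 shows that this projection is smooth up to $\kappa=0$.

## 5 Trajectory Tracking under Label Noise

The label noise condition is $\Sigma=\vartheta H$ on $\Gamma$ for a constant $\vartheta>0$. Under it, the weak bound becomes a mean-square bound.

**Corollary 5.1.** *Under label noise, $(\mathrm S)$ is an ODE with*
$$\dot\zeta=-\tfrac\vartheta4PS\,\nabla^3L[S]+\Xi_\kappa-\lambda P\zeta .$$
*In the setting of Theorem 4.1,*
$$\mathbb E\min\{1,|\theta_k-\zeta(k\eta^2)|^2\}\le C(\eta+\delta_0e^{-\gamma\eta k}).$$

*Proof.* Since $PSH=0$, we have $AA^\top=0$. Contracting identity (6) of Appendix A with $S$ at $\kappa=0$ gives $2\partial_\theta^2\Phi[SHS]=-PS\nabla^3L[S]$. For the bound, apply (1) and (2) to $f(\theta)=1-\exp(-|\theta-\zeta(k\eta^2)|^2)$. ∎

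For Adam with $\epsilon=0$ and $v=Q(\zeta)$, the first drift term equals $-\frac{\sqrt\vartheta}{2}PS\,\nabla\operatorname{tr}(\operatorname{Diag}(H)^{1/2})$. The change of normalization in Section 4.2 thus preserves the regularizer found in [1].

## 6 A Flat Valley: The Rates Are Optimal

### 6.1 Problem Setup

Let $\Gamma\subset\mathbb R^2$ be a smooth simple closed curve that meets $[-2,2]^2$ exactly in $[-2,2]\times\{0\}$. Let $L\ge0$ be smooth, equal to $\frac12\operatorname{dist}(\cdot,\Gamma)^2$ near $\Gamma$, and constant outside a compact set.

Take a smooth $\varsigma:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\varsigma(0)=1$ and $\varsigma''(0)<0$. The sample loss is
$$\ell(x,y;\xi)=L(x,y)+\xi\int_0^x\varsigma ,$$
where $\xi$ takes finitely many values and has mean $0$ and variance $1$.

Let $\beta_1=\lambda=0$, $V=\operatorname{diag}$ and $S(v)=\operatorname{Diag}(s(v_1),s(v_2))$. Start from $\theta_0=m_0=0$ and $v_0=Q(0)=(1,0)$. For both choices of $s$ below, Assumptions 3.1–3.4 hold with $\mathcal V=[0,1]^2$.

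### 6.2 Results

**Theorem 6.1.** *Let $b=\eta^\alpha$ with $\alpha\ge1$. In each case below, there are a smooth $f(\zeta)$ and $T,\gamma>0$ such that the weak error at step $K=\lfloor T\eta^{-2}\rfloor$ has the stated lower bound for all small $\eta$.*

1. *If $s\equiv1$ and $\mathbb E\xi^3>0$, all four equations have error at least $\gamma\eta$.*
2. *If $s(v)=(1+v)^{-1/2}$ and $\mathbb E\xi^3>0$, then $(\mathrm S_0)$ and $(\bar{\mathrm S}_0)$ have error at least $\gamma\eta^{\alpha-1}$.*
3. *If $s(v)=(1+v)^{-1/2}$, $\mathbb E\xi^3=0$ and $1<\alpha<2$, then $(\bar{\mathrm S})$ and $(\bar{\mathrm S}_0)$ have error at least $\gamma\eta^{2-\alpha}$.*

The proof is in Appendix E. The iterates in this example never leave $\Gamma$, so a different projection cannot improve the rates. Together with Section 4, this proves Table 1.

## 7 Conclusions

One slow SDE describes AGMs with optimal weak error $O(\eta)$ whenever $1-\beta_2=O(\eta)$. Under the nondegeneracy conditions of Theorem 4.2, it does so for exponentially many steps.

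We have not treated $1-\beta_2\gg\eta$ or $\beta_1\to1$. The long-horizon theorem does not cover label noise, which is degenerate along $\Gamma$. We also do not know whether the rate $O(\eta)$ holds for losses that are only $C^5$.

---

## Appendix A. Working Zones and the Projection

We use three standard facts.

- **Interpolation.** On a bounded Lipschitz domain, $\|h\|_n\le C\|h\|_0^{1/(n+1)}\|h\|_{n+1}^{n/(n+1)}$.
- **Extension.** A $C^n$ function on the product of $\Gamma$ and a convex body extends to $C_b^n(\mathbb R^{d+D})$ with comparable norm.
- **Dependence on initial data** [19, §§2.8–2.9]. Suppose the coefficients of an SDE have bounded continuous derivatives of orders one to three. Then the solution is three times continuously differentiable in its initial point in every $L^p$, and the derivatives solve the differentiated equations. For $f\in C_b^3$, the function $\mathbb E_xf(X_t)$ has jointly continuous $x$-derivatives up to order three and solves the backward equation.

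For $z=(\theta,v)$ write $\delta(z)=\operatorname{dist}(\theta,\Gamma)$. By Assumption 3.1 and Taylor's formula, $L\asymp|\nabla L|^2\asymp\delta^2$ on a small tube $U$ around $\Gamma$. Let $\mathcal V_l$ be the closed $l\rho'$-neighborhood of $\mathcal V$, and put
$$\mathcal N_l=\{\theta\in U:L(\theta)\le l\rho\}\times\mathcal V_l\quad(1\le l\le5),\qquad \mathcal M=\Gamma\times\mathcal V_4 .$$
First choose $\rho'$ so that Assumption 3.3 applies on $\mathcal V_5$. Then choose $\rho$ so that $\mathcal N_5$ is compact and $Q(\theta)\in\mathcal V_1$ on it. Finally choose $\epsilon_0$ so that the allowed initial states lie in $\mathcal N_1$.

**Lemma A.1.** *The sets $\mathcal N_l$ and $\mathcal M$ are forward invariant under $\varphi_t$. The following hold on $\mathcal N_4\times[0,\bar\kappa]$, with derivatives taken jointly in $(z,\kappa)$.*

1. *$\delta(\varphi_tz)\le Ce^{-\gamma t}\delta(z)$ and $\|\varphi_t\|_6\le C(1+t)^C$.*
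2. *If $n\le5$ and $a\in C^{n+1}(\mathcal N_4)$ vanishes on $\mathcal M$, then $\|a\circ\varphi_t\|_n\le Ce^{-\gamma t}\|a\|_{n+1}$.*
3. *$\Psi_\kappa(z)$ is $C^5$ in $(z,\kappa)$.*

*Proof.* Along the flow, $\dot L=-\nabla L^\top S\nabla L\le-\gamma L$, while $v$ moves toward a point of $\mathcal V_1$. This gives invariance and the decay of $\delta$. Since $|\dot\theta|\le C\delta$, the parameter converges exponentially to some $\zeta\in\Gamma$.

Up to a coefficient error $O(e^{-\gamma t})$, the linearized flow is
$$\dot x=-S(v(t))H(\zeta)x,\qquad \dot w=\kappa\bigl(\partial Q(\theta(t))x-w\bigr).$$
For this system,
$$\frac d{dt}x^\top Hx=-2(Hx)^\top S(Hx)\le-\gamma\,x^\top Hx .$$
Hence $\dot x$ decays exponentially and $x$ stays bounded. The vector $w$ is an average of its initial value and past values of $\partial Q\,x$. The propagator from time $s$ to time $t\ge s$ is therefore bounded uniformly in $s,t,\kappa$. The coefficient error is integrable, so Gronwall's inequality gives the same conclusion for the true linearization.

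Every derivative of $\varphi_t$ in $(z,\kappa)$ solves the linearized equation with a forcing term. This term is a polynomial in lower-order derivatives with bounded coefficients. Induction gives polynomial growth, which proves part 1.

For part 2, interpolate between $\|a\circ\varphi_t\|_0\le Ce^{-\gamma t}\|a\|_1$ and $\|a\circ\varphi_t\|_{n+1}\le C(1+t)^C\|a\|_{n+1}$. Part 3 follows by applying part 2 to
$$\Psi_\kappa=\theta-\int_0^\infty(S\nabla L)\circ\varphi_t\,dt .\qquad∎$$

From now on $\Psi=\Psi_\kappa$. Put $G=(-S(v)g,\ \kappa(q-v))$, so that $\mathbb EG=F$, and define
$$\mathcal A\phi=\tfrac12\partial^2\phi\bigl[\mathbb E\,GG^\top\bigr]-\partial_\theta\phi\,\Bigl(\kappa\sum_iS_i\,\mathbb E[(q_i-v_i)g]+\lambda\theta\Bigr).$$
On $\mathcal M$, define the auxiliary coefficients
$$\tilde A=\partial_\theta\Psi\,S\sigma,\qquad\tilde B=\mathcal A\Psi .$$

**Lemma A.2.** *The pairs $(A,B)$ and $(\tilde A,\tilde B)$ are $C^3$ on $\mathcal M\times[0,\bar\kappa]$, and $\Xi_\kappa=O(\kappa)$. The two pairs agree whenever $\kappa=0$ or $v=Q(\zeta)$.*

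*Proof.* The regularity of $(\tilde A,\tilde B)$ follows from Lemma A.1.

The matrix $SH$ is diagonalizable with nonnegative eigenvalues, and $P$ is its spectral projection at zero. Hence $M\mapsto SHM+MHS+PMP^\top$ is invertible, which shows that $\widehat\Sigma$ is well defined, symmetric and $C^5$. Also,
$$(HS+\kappa I)^{-1}H=(HS+P^\top+\kappa I)^{-1}H,\qquad \kappa(HS+\kappa I)^{-1}=I-(HS+\kappa I)^{-1}HS .$$
Both expressions extend smoothly to $\kappa=0$. This proves the regularity of $(A,B)$ and the bound on $\Xi_\kappa$.

Write $Y_i=\partial_{v_i}\partial_\theta\Psi$ and $Z=\partial_\theta^2\Psi$. On $\mathcal M$ we have $\Psi(\zeta,v)=\zeta$, so all pure $v$-derivatives of $\Psi$ vanish there. Since $\mathbb Eg=0$ on $\Gamma$,
$$\tilde B=\tfrac12Z[S\Sigma S]-\kappa\sum_i(Y_iS+\partial_\theta\Psi\,S_i)\nu_i-\lambda\,\partial_\theta\Psi\,\zeta .\tag3$$
The map $\Psi$ is constant along the flow, which means
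$$\partial_\theta\Psi\,S\nabla L=\kappa\sum_i(Q_i-v_i)\,\partial_{v_i}\Psi .\tag4$$
Differentiating in $\theta$ on $\mathcal M$ gives
$$\partial_\theta\Psi\,SH=\kappa\sum_i(Q_i-v_i)Y_i .\tag5$$
If $\kappa=0$ or $v=Q(\zeta)$, the right side vanishes. Since $\partial_\theta\Psi$ is the identity on $T_\zeta\Gamma$, it then equals $P$. This proves $\tilde A=A$ in both cases, and $\tilde B=B$ for $\kappa=0$.

In both cases, differentiating (4) twice in $\theta$, in directions $x,x'$, gives
$$Z[SHx,x']+Z[x,SHx']+PS\nabla^3L[x,x']=\kappa\sum_i\bigl(\langle\nabla Q_i,x\rangle Y_ix'+\langle\nabla Q_i,x'\rangle Y_ix\bigr).\tag6$$
Contracting with $\widehat\Sigma$ yields
$$Z[S\Sigma S]=Z[PS\Sigma SP^\top]-PS\nabla^3L[\widehat\Sigma]+2\kappa\sum_iY_i\widehat\Sigma\nabla Q_i .$$
For a curve $\zeta(t)$ in $\Gamma$, differentiating $\Psi(\zeta(t),v)=\zeta(t)$ gives $Z[\dot\zeta,\dot\zeta]=(I-P)\ddot\zeta$ at the point under consideration. So the first two terms on the right do not depend on $\kappa$, and their sum is $\partial_\theta^2\Phi[S\Sigma S]$.

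Finally let $\kappa>0$ and differentiate (5) in $v_i$ at $v=Q(\zeta)$. This gives $Y_i(SH+\kappa I)=-PS_iH$, and hence
$$Y_i=-PS_i(HS+\kappa I)^{-1}H,\qquad Y_iS+PS_i=\kappa PS_i(HS+\kappa I)^{-1}.$$
Substituting these identities into (3) gives $\tilde B=B$. ∎

## Appendix B. The Iterates Near the Manifold

Let $\mathbb E_k$ denote expectation given the first $k$ samples. Put
$$r=\frac{\beta_1}{1-\beta_1},\qquad y_k=\theta_k-\eta rS(v_k)m_k,\qquad z_k=(y_k,v_k).$$
We have $|m_k|\le R$. Thus $y_k=\theta_k+O(\eta)$ while $v_k\in\mathcal V_4$.

**Lemma B.1.** *Suppose $z_k\in\mathcal N_{5/2}$. Then $z_{k+1}-z_k=O(\eta)$, with conditional mean $\eta F(z_k)+O(\eta^2)$. There is a matrix function $J$ with $\|J\|_1\le C$ such that, for $\phi\in C^3(\mathcal N_4)$,*
$$\mathbb E_k\phi(z_{k+1})=\bigl(\phi+\eta F\cdot\nabla\phi+\eta^2\mathcal A\phi\bigr)(z_k)+\eta^2\nabla\phi(z_k)^\top J(z_k)m_k+O(\eta^3\|\phi\|_3).$$

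*Proof.* Since $(1+r)m_{k+1}=g_k+rm_k$,
$$y_{k+1}-y_k=-\eta S(v_k)g_k-\eta\bigl(S(v_{k+1})-S(v_k)\bigr)(g_k+rm_k)-\lambda\eta^2\theta_k .\tag7$$
Moreover $v_{k+1}-v_k=\eta\kappa(q_k-v_k)$, so
$$S(v_{k+1})-S(v_k)=\eta\kappa\sum_i(q_{k,i}-v_{k,i})S_i+O(\eta^2).$$
Expand $\phi$ to second order and take $\mathbb E_k$. The resulting moments are evaluated at $\theta_k=y_k+\eta rSm_k$. In the terms of order $\eta^2$, replacing $\theta_k$ by $y_k$ costs $O(\eta^3)$. In the term of order $\eta$, use
$$F(\theta_k,v_k)=F(z_k)+\eta r\,\partial_\theta F\,Sm_k+O(\eta^2).$$
This proves the lemma with
$$Jm=r\,\partial_\theta F\,Sm-\kappa r\Bigl(\sum_i(Q_i-v_i)S_im,\ 0\Bigr).\qquad∎$$

**Lemma B.2.** *Let $(\theta_0,v_0)\in\mathcal N_l$ with $l\in\{1,2\}$, and let $\tau$ be the first time that $z_k\notin\mathcal N_{l+1/2}$. There is $\gamma_0>0$ such that, for small $\eta$ and $k\le K_\eta:=\lfloor e^{\gamma_0/\eta}\rfloor$,*
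$$\mathbb P(\tau\le K_\eta)\le e^{-\gamma_0/\eta},\qquad \mathbb E\,\delta(z_{k\wedge\tau})^2\le C(\eta+\delta_0^2e^{-\gamma\eta k}).$$

*Proof.* Write $L_k=L(y_k)$. For $k<\tau$, equation (7) gives
$$L_{k+1}\le(1-2\gamma\eta)L_k+\eta D_k+C\eta^2,\tag8$$
where $D_k=-\nabla L(y_k)^\top S(v_k)(g_k-\nabla L(\theta_k))$. This variable is conditionally centered and satisfies $|D_k|\le C\sqrt{L_k}$. For a small fixed $h>0$, Hoeffding's lemma gives
$$\mathbb E_ke^{hL_{k+1}/\eta}\le\exp\bigl((1-\gamma\eta)hL_k/\eta+C\eta\bigr).$$
Put $a_k=\mathbb E[e^{hL_k/\eta};\tau\ge k]$. Jensen's inequality gives $a_{k+1}\le e^{C\eta}a_k^{1-\gamma\eta}$, so $a_k\le Ce^{hL_0/\eta}$. Since $L_0\le l\rho+C\eta$, an exit at time $k$ through the constraint on $L$ has probability at most $Ce^{-\gamma/\eta}$.

For $k\le\tau$, the vector $v_k$ is the sum of a convex combination of $v_0,Q(\theta_0),\dots,Q(\theta_{k-1})$ and
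$$\sum_{j<k}b(1-b)^{k-1-j}\,(q_j-Q(\theta_j))\,1_{j<\tau}.$$
The convex combination lies in $\mathcal V_l$. The squared weights in the displayed sum add up to at most $b\le\bar\kappa\eta$. By Azuma's inequality, an exit at time $k$ through the constraint on $v$ also has probability at most $Ce^{-\gamma/\eta}$.

A union bound proves the first claim. Taking expectations in (8) gives
$$\mathbb E[L_k;\tau\ge k]\le e^{-2\gamma\eta k}L_0+C\eta .$$
Together with the first claim and $L_0\le C(\delta_0^2+\eta^2)$, this proves the second. ∎

In the rest of this appendix and in Appendix C, we start in $\mathcal N_2$, take $k\le K_\eta$, and freeze $(z_k,m_k)$ at time $\tau$. The frozen chain stays in $\mathcal N_3$. Each one-step identity fails only on an event of probability at most $e^{-\gamma_0/\eta}$, on which its terms are bounded by the displayed norms. We absorb this contribution into the remainders.

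**Lemma B.3 (Centering).** *If $a\in C^3(\mathcal N_4)$ vanishes on $\mathcal M$ and $h\in C^1(\mathcal N_4)$, then*
$$|\mathbb E[a(z_k)h(z_k)]|\le C\|a\|_3\|h\|_1\bigl(\eta+\delta_0e^{-\gamma\eta k}\bigr),\tag9$$
$$|\mathbb E[h(z_k)m_k]|\le C\|h\|_1\bigl(\eta+e^{-\gamma\eta k}\bigr).\tag{10}$$

*Proof.* Normalize $\|a\|_3=\|h\|_1=1$. Mollify $h$ at scale $\sqrt\eta$. On $\mathcal N_3$, the result $h_\eta$ satisfies
$$|h-h_\eta|\le C\sqrt\eta,\qquad\|h_\eta\|_1\le C,\qquad\|h_\eta\|_2\le C/\sqrt\eta .$$
Lemma B.2 gives $\mathbb E\delta(z_j)\le C(\sqrt\eta+\delta_0e^{-\gamma\eta j})$. Since $|a|\le C\delta$, replacing $h$ by $h_\eta$ costs at most the right side of (9).

Put $\phi_t=(ah_\eta)\circ\varphi_t$. By Lemma A.1 and the product rule,
$$|\phi_t|\le Ce^{-\gamma t}\delta,\qquad|\nabla\phi_t|\le Ce^{-\gamma t},\qquad|\nabla^2\phi_t|\le Ce^{-\gamma t}(1+\delta/\sqrt\eta).$$
In the last bound, the second derivative of $h_\eta$ appears only multiplied by the undifferentiated factor $a\circ\varphi_t$.

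By Lemma B.1, $z_{j+1}-\varphi_\eta(z_j)$ is $O(\eta)$ and has conditional mean $O(\eta^2)$. Taylor's formula gives
$$|\mathbb E\phi_t(z_{j+1})-\mathbb E\phi_{t+\eta}(z_j)|\le C\eta^2e^{-\gamma t}\bigl(1+\eta^{-1/2}\delta_0e^{-\gamma\eta j}\bigr).$$
Take $t=(k-1-j)\eta$ and sum over $j<k$. Then
$$|\mathbb E\phi_0(z_k)|\le|\phi_{k\eta}(z_0)|+C\eta+C\eta^{3/2}k\,\delta_0e^{-\gamma\eta k}.$$
This proves (9), after decreasing $\gamma$.

For (10), write
$$m_k=\beta_1^km_0+(1-\beta_1)\sum_{j<k}\beta_1^{k-1-j}g_j .$$
In the $j$-th term, replace $h(z_k)$ by $h(z_j)$ at cost $C\eta(k-j)$. Conditioning then replaces $g_j$ by $\nabla L(y_j)+O(\eta)$. Apply (9) to the components of $\nabla L$ and sum the geometric weights. ∎

## Appendix C. Proof of the SDE Approximation

### C.1 Estimates Uniform in the Stiffness

For a pair of $C^3$ coefficients $(A,B)$ on $\mathcal M$, put
$$\mathcal G_0=B\cdot\nabla_\zeta+\tfrac12\langle AA^\top,\nabla_\zeta^2\rangle,\qquad \mathcal G=\mathcal G_0+c\,(Q(\zeta)-v)\cdot\nabla_v .$$
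Call the pair *admissible* if $\mathcal G_0\phi=0$ on $\mathcal M$ for every smooth $\phi(\zeta)$ that vanishes on $\Gamma$.

Applying this condition to $\phi^2$ shows that the columns of $A$ are tangent to $\Gamma$. Applying it to $\phi$ then shows that the Stratonovich drift is tangent. The associated SDE therefore preserves $\mathcal M$, and also $\Gamma\times\mathcal V$.

The pair $(\tilde A,\tilde B)$ is admissible. Indeed $\phi\circ\Psi\equiv0$, and $\mathcal G_0\phi=\mathcal A(\phi\circ\Psi)$ on $\mathcal M$. By Lemma A.2 at $\kappa=0$, and because $\Xi_\kappa$ is tangent, the coefficients of $(\mathrm S)$ and of its three simplifications are admissible too. All these pairs have uniformly bounded $C^3$ norms.

Extend $A$, $B$ and $Q|_\Gamma$ to $C_b^3$ functions, and let $\mathcal P_t$ be the resulting semigroup on $\mathbb R^{d+D}$.

**Lemma C.1.** *Uniformly in $c\ge0$ and $t\le T$, we have $\|\mathcal P_tf\|_n\le C\|f\|_n$ for $n\le3$, and*
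$$\|\nabla_v\mathcal P_tf\|_1\le Ce^{-ct}\|\nabla_vf\|_1+\frac{C\|f\|_3}{1+c}.\tag{11}$$
*For $c=b/\eta^2$, we have on $\mathcal M$*
$$|\mathcal P_{\eta^2}u-u-\eta^2\mathcal Gu|\le C\eta\bigl(\eta^2\|u\|_3+b\|\nabla_vu\|_1\bigr).\tag{12}$$

*Proof.* We have
$$v_t=e^{-ct}v_0+\int_0^tce^{-c(t-s)}Q(\zeta_s)\,ds,$$
and the kernel has mass at most one. Consider a derivative of $v_t$ in the initial point. It is bounded, with constants independent of $c$, in terms of its initial value, the running supremum of the same derivative of $\zeta$, and products of lower-order derivatives.

Insert this bound into the differentiated equation for $\zeta$, which does not contain $c$. The Burkholder–Davis–Gundy and Gronwall inequalities then bound all moments of the derivatives up to order three, by induction on the order. This proves the first claim.

Let $u_t=\mathcal P_tf$ and $p_t=\partial_{v_i}u_t$. Differentiating $u_t=f+\int_0^t\mathcal Gu_s\,ds$ gives
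$$\partial_tp_t=(\mathcal G-c)p_t+(\partial_{v_i}\mathcal G_0)u_t,$$
where $\partial_{v_i}\mathcal G_0$ is the operator with differentiated coefficients. By the Feynman–Kac formula,
$$p_t=e^{-ct}\mathcal P_tp_0+\int_0^te^{-c(t-s)}\mathcal P_{t-s}(\partial_{v_i}\mathcal G_0)u_s\,ds .$$
Since $\|(\partial_{v_i}\mathcal G_0)u_s\|_1\le C\|f\|_3$, this proves (11).

On $\mathcal M$, the Lipschitz constant of $\mathcal Gu$ is at most $C(\|u\|_3+c\|\nabla_vu\|_1)$. For $s\le\eta^2$,
$$\mathbb E|X_s-X_0|\le C(\sqrt s+cs)\le C\eta .$$
Dynkin's formula gives (12). ∎

**Lemma C.2 (Comparison).** *Let $(A,B)$ and $(A',B')$ be admissible, and put $\Delta=(B-B',\,AA^\top-A'A'^\top)$. Uniformly in $c\ge0$ and $t\le T$,*
$$\sup_{\mathcal M}|\mathcal P_tf-\mathcal P'_tf|\le C\|f\|_3\Bigl(\sup_{\zeta\in\Gamma}|\Delta(\zeta,Q(\zeta))|+\frac{\|\Delta\|_{C^2(\mathcal M)}}{1+c}\Bigr).$$

*Proof.* Normalize $\|f\|_3=1$. By Itô's formula, the difference equals $\int_0^t\mathbb E[(\Delta\cdot h_s)(X_s)]\,ds$, where
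$$h_s=(\nabla_\zeta,\tfrac12\nabla_\zeta^2)\,\mathcal P'_{t-s}f,\qquad\|h_s\|_1\le C .$$
This settles $c\le1$, so assume $c>1$.

The lag $w_s=v_s-Q(\zeta_s)$ satisfies
$$w_s=e^{-cs}w_0+O(1/c)-\int_0^se^{-c(s-s')}\partial Q\,A\,dW_{s'} .\tag{13}$$
In particular, $\mathbb E|w_s|^2\le C(e^{-cs}+1/c)$.

We claim that every $\psi\in C^1(\Gamma)$ satisfies
$$|\mathbb E[\psi(\zeta_s)w_s]|\le C\|\psi\|_1(e^{-cs}+1/c).\tag{14}$$
Split the stochastic integral in (13) over the intervals $[(s-(j+1)/c)_+,\,s-j/c]$. The $j$-th piece is conditionally centered and has $L^2$ norm at most $Ce^{-j}/\sqrt c$. We may therefore subtract from $\psi(\zeta_s)$ its value at the left endpoint. That difference has $L^2$ norm at most $C\|\psi\|_1\sqrt{(j+1)/c}$. Cauchy–Schwarz and summation over $j$ prove (14).

Finally, with $w=v-Q(\zeta)$,
$$(\Delta\cdot h_s)(\zeta,v)=\Delta(\zeta,Q(\zeta))\cdot h_s(\zeta,v)+\sum_i w_i\,(\partial_{v_i}\Delta\cdot h_s)(\zeta,Q(\zeta))+O(\|\Delta\|_2|w|^2).$$
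Apply (14) to the sum and integrate in $s$. ∎

### C.2 Proof of Theorem 4.1

We prove the theorem for all $(\theta_0,v_0)\in\mathcal N_2$. By Lemma B.2, replacing $(\theta_k,v_k)$ by the frozen $z_k$ changes the expectations in (1) and (2) by $O(\eta\|f\|_3)$. Bound (2) is then (9) with $a=f-f\circ\Pi$ and $h=1$.

**One step.** Let $\tilde{\mathcal G}$ and $\tilde{\mathcal P}_t$ correspond to $(\tilde A,\tilde B)$. Take $u\in C_b^3$ and put $\phi=u\circ\Pi$. Since $\Psi$ is constant along the flow,
$$\eta F\cdot\nabla\phi=b\,(Q(\theta)-v)\cdot(\nabla_vu)\circ\Pi .$$
Put $\Lambda=\partial\Psi\,\mathbb E[GG^\top]\,\partial\Psi^\top$, which equals $\tilde A\tilde A^\top$ on $\mathcal M$. The $v$-component of $G$ is $O(\kappa)$, and $\mathcal Av=0$. The chain rule therefore gives
$$\mathcal A\phi=\mathcal A\Psi\cdot(\nabla_\zeta u)\circ\Pi+\tfrac12\langle\Lambda,(\nabla_\zeta^2u)\circ\Pi\rangle+O(\kappa\|\nabla_vu\|_1).$$
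Combining the two identities,
$$
\begin{aligned}
\eta F\cdot\nabla\phi+\eta^2\mathcal A\phi-\eta^2(\tilde{\mathcal G}u)\circ\Pi
={}&b\,(Q-Q\circ\Psi)\cdot(\nabla_vu)\circ\Pi\\
&+\eta^2\bigl(\mathcal A\Psi-(\mathcal A\Psi)\circ\Pi\bigr)\cdot(\nabla_\zeta u)\circ\Pi\\
&+\tfrac{\eta^2}2\bigl\langle\Lambda-\Lambda\circ\Pi,(\nabla_\zeta^2u)\circ\Pi\bigr\rangle+O(\eta b\|\nabla_vu\|_1).
\end{aligned}
$$
Each of the three differences on the right vanishes on $\mathcal M$ and is bounded in $C^3$. So (9) applies to these terms, and (10) applies to the momentum term in Lemma B.1. Together with (12), we obtain
$$
\begin{aligned}
\bigl|\mathbb Eu(\Pi z_{j+1})-\mathbb E(\tilde{\mathcal P}_{\eta^2}u)(\Pi z_j)\bigr|
\le{}&C\eta^2\|u\|_3(\eta+e^{-\gamma\eta j})\\
&+Cb\|\nabla_vu\|_1(\eta+\delta_0e^{-\gamma\eta j}).
\end{aligned}\tag{15}
$$

**Summation.** Take $u=\tilde{\mathcal P}_{(k-1-j)\eta^2}f$ in (15) and sum over $j<k$. The differences on the left telescope. By Lemma C.1 and $b/(1+c)\le\eta^2$,
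$$
\begin{aligned}
\bigl|\mathbb Ef(\Pi z_k)-\tilde{\mathcal P}_{k\eta^2}f(\Pi z_0)\bigr|
\le{}&C\|f\|_3\,\eta^2\sum_{j<k}(\eta+e^{-\gamma\eta j})\\
&+C\|\nabla_vf\|_1\sum_{j<k}be^{-b(k-1-j)}(\eta+\delta_0e^{-\gamma\eta j}).
\end{aligned}
$$
The first term is $O(\eta\|f\|_3)$. For the second, note that $\sum_jbe^{-b(k-1-j)}\le C$. With $\gamma'=\min\{1,\gamma/(2\bar\kappa)\}$, we also have
$$\sum_{j<k}be^{-b(k-1-j)}e^{-\gamma\eta j}\le Cb\,e^{-\gamma'bk}\sum_{j\ge0}e^{-\gamma\eta j/2}\le C\kappa e^{-\gamma'bk}.$$
Since $\Pi z_0=\bar X_0+O(\eta)$, this proves (1) for the auxiliary SDE.

**Passing to $(\mathrm S)$.** By Lemma A.2, the difference $\Delta$ between the two pairs of coefficients vanishes at $v=Q(\zeta)$. It is also $C^3$ jointly with $\kappa$ and vanishes at $\kappa=0$, so $\|\Delta\|_{C^2(\mathcal M)}\le C\kappa$. Lemma C.2 bounds the difference of the semigroups by
$$\frac{C\kappa}{1+c}\|f\|_3\le C\eta\|f\|_3 .\qquad∎$$

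### C.3 Proof of Corollary 4.3 on Finite Horizons

Deleting $\Xi_\kappa$ changes the coefficients by $O(\kappa)$ in $C^2$. Substituting $v=Q(\zeta)$ changes them by $O(1)$ in $C^2$ and leaves them unchanged at $v=Q(\zeta)$. Lemma C.2 gives the stated errors.

By Lemma A.1, $|\Psi_\kappa-\Phi|\le C\kappa$. Since $f$ and $\mathcal P_tf$ are Lipschitz, changing the projection costs $O(\kappa\|f\|_3)$. ∎

## Appendix D. Proof of the Long-Horizon Bounds

Here $\mathcal P_t$ is the semigroup of $(\mathrm S)$ on $\mathcal M$. Put
$$[f]=\inf_{a\in\mathbb R}\|f-a\|_{C^3(\mathcal M)},\qquad \operatorname{osc}f=\max_{\mathcal M}f-\min_{\mathcal M}f .$$
The matrix $A^\top=\sigma^\top PS$ annihilates normal vectors. Under the hypotheses of Theorem 4.2, compactness gives $\mu_0>0$ such that $|A^\top x|^2\ge\mu_0|x|^2$ for all tangent vectors $x$.

**Lemma D.1.** *Uniformly in $c\ge c_0$ and $\kappa\le\bar\kappa$, we have $[\mathcal P_tf]\le Ce^{-\gamma t}[f]$ for all $t\ge0$.*

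*Proof.* **Step 1: a derivative estimate.** We first show
$$[\mathcal P_tf]\le Ce^{-\gamma t}[f]+C\operatorname{osc}f .\tag{16}$$
Let $x(\varepsilon)$ be a unit-speed geodesic in the interior of $\mathcal M$. For a constant $N$ to be chosen, let $X^\varepsilon$ start at $x(\varepsilon)$ and solve $(\mathrm S)$ with $dW$ replaced by $dW+\omega^\varepsilon dt$, where
$$\omega^\varepsilon=-NA(X^\varepsilon)^\top(\zeta^\varepsilon-\zeta^0).$$
The added drift is tangent, the control is bounded, and $\omega^0=0$. By Girsanov's theorem,
$$\mathcal P_tf(x(\varepsilon))=\mathbb E\bigl[f(X_t^\varepsilon)e^{I_t^\varepsilon}\bigr],\qquad I_t^\varepsilon=-\int_0^t\omega^\varepsilon\cdot dW-\tfrac12\int_0^t|\omega^\varepsilon|^2ds .\tag{17}$$

Let a superscript $(n)$ denote the $n$-th derivative at $\varepsilon=0$. We prove by induction on $n=1,2,3$ that, with $p=6/n$,
$$\mathbb E|X_t^{(n)}|^p\le Ce^{-\gamma t}.\tag{18}$$
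Put
$$\mathcal R_1=0,\qquad\mathcal R_2=|X^{(1)}|^2,\qquad\mathcal R_3=|X^{(1)}|^3+|X^{(1)}||X^{(2)}| .$$
The induction hypothesis and Hölder's inequality show that $\mathbb E\mathcal R_n^p$ decays exponentially. The differentiated equations are
$$
\begin{aligned}
d\zeta^{(n)}&=\bigl(-NAA^\top\zeta^{(n)}+\partial B\,X^{(n)}+O_N(\mathcal R_n)\bigr)dt+\bigl(\partial A\,X^{(n)}+O(\mathcal R_n)\bigr)dW,\\
\dot v^{(n)}&=c\bigl(\partial Q\,\zeta^{(n)}-v^{(n)}+O(\mathcal R_n)\bigr).
\end{aligned}
$$
Let $\pi$ be the nearest-point projection onto $\Gamma$. Differentiating $\pi(\zeta^\varepsilon)=\zeta^\varepsilon$ shows that the normal part of $\zeta^{(n)}$ is $O(\mathcal R_n)$. Hence
$$|A^\top\zeta^{(n)}|^2\ge\mu_0|\zeta^{(n)}|^2-C\mathcal R_n^2 .$$

Put $e_1=\mathbb E|\zeta^{(n)}|^p$ and $e_2=\mathbb E|v^{(n)}|^p$. Itô's formula and Young's inequality give
$$
\begin{aligned}
\dot e_1&\le-(N\mu_0-C_1)e_1+C_1e_2+C_Ne^{-\gamma t},\\
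\dot e_2&\le c\,(-e_2+C_1e_1+C_Ne^{-\gamma t}),
\end{aligned}
$$
where $C_1$ does not depend on $N$, $c$ or $n$. Fix $N$ with $N\mu_0\ge1+C_1+2C_1^2$. Then $e_3=e_1+2C_1e_2/c$ satisfies
$$\dot e_3\le-\min\{1,c_0/2\}\,e_3+Ce^{-\gamma t},\qquad e_3(0)\le C .$$
So $e_1$ decays exponentially, uniformly in $c\ge c_0$. Integrating the inequality for $e_2$, with $\gamma\le c_0/2$, gives the same for $e_2$. This proves (18).

It follows that $\omega_t^{(n)}$ decays exponentially in $L^{6/n}$. By the Burkholder–Davis–Gundy, Minkowski and Hölder inequalities, $I_t^{(n)}$ is bounded in $L^{6/n}$ uniformly in $t$.

Differentiate (17) up to three times at $\varepsilon=0$. This is justified by $L^p$-differentiability, since the bounded control gives $e^{I_t^\varepsilon}$ moments of every order. At $\varepsilon=0$ the density equals one. By Hölder's inequality, the terms in which $f$ is differentiated are at most $Ce^{-\gamma t}[f]$, and the others are at most $C\|f\|_0$. Derivatives along geodesics control the $C^3$ norm by polarization. Subtracting a constant from $f$ proves (16).

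**Step 2: irreducibility.** Fix $\zeta_*\in\Gamma$ and put $x_*=(\zeta_*,Q(\zeta_*))$. We show that for each small $r_0>0$ there are $t_1,p_0>0$, independent of $c$, $\kappa$ and $x\in\mathcal M$, such that
$$\mathbb P_x\bigl(|X_{t_1}-x_*|\le Cr_0\bigr)\ge p_0,\tag{19}$$
where $C$ does not depend on $r_0$.

Let $\bar\zeta(t)$ follow a minimizing geodesic from $\zeta_0$ to $\zeta_*$ during $[0,1]$ and then stay at $\zeta_*$. Choose $t_1$ with $e^{-c_0(t_1-1)}\le r_0$. Apply the control $\omega=-N'A^\top e$, where $e=\zeta-\bar\zeta$.

While $|e|\le r_0$, the normal part of $e$ is $O(|e|^2)$. The drift of $|e|^4$ is therefore at most
$$-2N'\mu_0|e|^4+C|e|^2\le C/N' .$$
By optional stopping, $|e|$ reaches $r_0$ before $t_1$ with probability at most $Ct_1/(N'r_0^4)$. Choose $N'$ to make this at most $1/2$. On the complementary event, the integral formula for $v$ gives $|X_{t_1}-x_*|\le Cr_0$.

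The control is bounded uniformly in $c,\kappa,x$. Girsanov's theorem and Cauchy–Schwarz now give (19) for the uncontrolled process.

**Step 3: contraction.** By (19),
$$\operatorname{osc}\mathcal P_{t_1}f\le(1-p_0)\operatorname{osc}f+Cp_0r_0[f].$$
Apply this to $\mathcal P_tf$, use (16), and take $r_0$ small. This gives
$$\operatorname{osc}\mathcal P_{t+t_1}f\le(1-p_0/2)\operatorname{osc}f+p_0e^{-\gamma t}[f].$$
By (16), $[\mathcal P_sf]\le C[f]$ for all $s$. Iterating the last display $n$ times and applying (16) once more, we get
$$[\mathcal P_{n(t+t_1)+t}f]\le C\bigl((1-p_0/2)^n+e^{-\gamma t}\bigr)[f].$$
For suitable fixed $n$ and $t$, the factor is at most $1/2$. The semigroup property completes the proof. ∎

**Proof of Theorem 4.2.** The proof of (2) already covers all $k\le K_\eta$. For (1), Theorem 4.1 covers $k\le3\eta^{-2}$.

For larger $k\le K_\eta$, choose $0=k_0<\dots<k_n=k$ with gaps in $[\eta^{-2},3\eta^{-2}]$. Put $u_i=\mathcal P_{(k-k_i)\eta^2}f$. Then
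$$\mathbb Ef(\bar X_k)-\mathcal P_{k\eta^2}f(\bar X_0)=\sum_{i<n}\mathbb E\Bigl[u_{i+1}(\bar X_{k_{i+1}})-\mathcal P_{(k_{i+1}-k_i)\eta^2}u_{i+1}(\bar X_{k_i})\Bigr].$$
By Lemma B.2 with $l=1$, the state at time $k_i$ lies in $\mathcal N_2$ except with probability $e^{-\gamma_0/\eta}$. Condition on this state and apply Appendix C.2 with $T=3$ to an extension of $u_{i+1}$ minus a constant. The last term of (1) is $O(\eta)$ because the gap is at least $\eta^{-2}$.

The $i$-th summand is therefore at most $C\eta[u_{i+1}]$ in absolute value. By Lemma D.1, this is at most $C\eta e^{-\gamma(n-1-i)}\|f\|_3$. Summing proves (1).

An invariant law $\mu$ exists because the semigroup is Feller on the compact set $\Gamma\times\mathcal V$. Lemma D.1 gives uniqueness and $|\mathcal P_tf-\mu(f)|\le Ce^{-\gamma t}\|f\|_3$. Combining this with (1), (2) and $b\ge c_0\eta^2$ proves the last claim. ∎

**Proof of Corollary 4.3 on long horizons.** Let $\mathcal P'_t$ be the semigroup of a simplified equation. Use
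$$\mathcal P_n-\mathcal P_n'=\sum_{i<n}\mathcal P'_i(\mathcal P_1-\mathcal P_1')\mathcal P_{n-1-i},$$
with one shorter interval for noninteger times. Lemmas C.2 and D.1 bound the terms by a geometric series. The comparison in Appendix C.3 is therefore uniform in time. Lemma D.1 also bounds the Lipschitz constant of $\mathcal P_tf$ uniformly in $t$, which handles the change of projection. ∎

## Appendix E. Proof of Theorem 6.1

The second coordinates of $\theta_k$ and $v_k$ remain zero. The first coordinates, denoted $x_k$ and $v_k$, satisfy
$$x_{k+1}=x_k-\eta s(v_{k+1})\varsigma(x_k)\xi_k,\qquad v_{k+1}=v_k+b\bigl(\varsigma(x_k)^2\xi_k^2-v_k\bigr).$$
Thus $|x_k|\le1+C\eta$, and the iterates stay on the flat part of $\Gamma$. There $\Phi((x,y),v)=(x,0)$, and $(\mathrm S)$ reads
$$dx=s(v)\varsigma(x)\,dW-\kappa s'(v)\varsigma(x)^3\,\mathbb E\xi^3\,dt,\qquad dv=c\,(Q(x)-v)\,dt,$$
with $Q=\varsigma^2$. The polynomial test functions below are cut off smoothly outside $[-2,2]$.

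Taylor's formula gives
$$\mathbb E_k[x_{k+1}-x_k]=-\eta b\,s'(v_k)\varsigma(x_k)^3\,\mathbb E\xi^3+O(\eta b^2).\tag{20}$$
Since $b\le\eta$, it follows that $\mathbb Ex_k^2\le Ck\eta^2$. For small $T$ we therefore have $\mathbb E\varsigma(x_k)^3\ge1/2$ for all $k\le K$.

**Case 1.** All four equations reduce to $dx=\varsigma(x)\,dW$. For smooth $u$,
$$\mathbb Eu(x-\eta\varsigma(x)\xi)-\mathcal P_{\eta^2}u(x)=-\tfrac16\eta^3\varsigma(x)^3u'''(x)\,\mathbb E\xi^3+O(\eta^4\|u\|_4).$$
Take $f=x^3$. If $T$ is small, then $(\mathcal P_tf)'''\ge3$ on $[-1,1]$ for $t\le T$. Telescoping gives an error of magnitude at least
$$\tfrac14K\eta^3\,\mathbb E\xi^3-CK\eta^4\ge\gamma\eta .$$

**Case 2.** Take $f=x$. Under $(\mathrm S_0)$ and $(\bar{\mathrm S}_0)$, the process $x$ is a martingale with mean zero. On the bounded range of $v_k$, the function $-s'$ has a positive lower bound. Summing (20) gives
$$\mathbb Ex_K\ge\gamma K\eta b-CK\eta b^2\ge\gamma'\eta^{\alpha-1}.$$

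**Case 3.** Now $\Xi_\kappa=0$, so the two averaged equations coincide. By Theorem 4.1, the iterates agree with $(\mathrm S)$ up to $O(\eta)$, and $\eta=o(1/c)$. It suffices to show that $(\mathrm S)$ and $(\bar{\mathrm S})$ differ by at least $\gamma/c$ at time $T'=K\eta^2$.

Take $f=x^2$. Let $\bar u(t,x)$ be the smooth backward solution for $(\bar{\mathrm S})$ with $\bar u(T',\cdot)=f$. Put
$$a(x,v)=\frac{\varsigma(x)^2}{1+v},\qquad w=v-Q(x),\qquad \phi(t,x,v)=\tfrac12\bigl(a(x,v)-a(x,Q(x))\bigr)\partial_x^2\bar u(t,x).$$
By Itô's formula, the difference of the two expectations is
$$E=\int_0^{T'}\mathbb E\phi(t,X_t)\,dt .$$

Since $\phi$ vanishes at $w=0$, the function
$$\chi(t,x,v)=\int_0^1\phi\bigl(t,x,Q(x)+\varrho w\bigr)\frac{d\varrho}{\varrho}$$
is smooth, vanishes at $w=0$, and satisfies $w\,\partial_v\chi=\phi$. Itô's formula for $\chi$, together with $w_0=0$, gives
$$cE=\int_0^{T'}\mathbb E\bigl[(\partial_t+\tfrac a2\partial_x^2)\chi(t,X_t)\bigr]dt-\mathbb E\chi(T',X_{T'}).$$
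By (13), the last term is $O(c^{-1/2})$. The integral formula for $v$ gives $\mathbb E|X_t-X_0|\le C\sqrt t$, uniformly in $c$.

At $X_0=(0,1)$ we have
$$w=\partial_xw=0,\qquad\partial_x^2w=-Q''(0),\qquad a=\tfrac12,\qquad\partial_va=-\tfrac14,\qquad\partial_x^2\bar u=2+O(T).$$
Writing $\chi=w\hat\chi$, we get $\hat\chi(t,X_0)=\partial_v\phi(t,X_0)=-\frac14+O(T)$. Hence
$$(\partial_t+\tfrac a2\partial_x^2)\chi(t,X_0)=\tfrac1{16}Q''(0)+O(T),$$
and therefore
$$cE=\tfrac1{16}T'Q''(0)+O(T^{3/2})+O(c^{-1/2}).$$
Here $Q''(0)=2\varsigma''(0)\ne0$. Fix $T$ small and let $\eta\to0$. Then $|E|\ge\gamma/c=\gamma\eta^{2-\alpha}$. ∎
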